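\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\uo}{\mathsf{o}}
\newcommand{\ud}{\mathsf{d}}
\newcommand{\un}{\mathsf{n}}
\newcommand{\ub}{\mathsf{b}}
\newcommand{\ut}{\mathsf{t}}
\newcommand{\lo}{\mathsf{lo}}
\newcommand{\hi}{\mathsf{hi}}
\DeclareMathOperator{\sgn}{sgn}

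\begin{document}
\title{\LARGE \bf Compromise can compute: undecidability of consensus in concatenated opinion dynamics with voting feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider concatenated Friedkin--Johnsen (FJ) dynamics in which an agent compromises if its opinion is within a threshold $\tau$ of the median, and is fully stubborn otherwise. On a strongly connected network the opinions are known to converge, and opinions in $[0,1]$ are known to reach consensus if $\tau\ge 1/2$. We show that for every rational $\tau\in(0,1/2)$ and every rational $\theta\in(0,1)$ there is a connected regular undirected graph, with uniform weights and common stubbornness $\theta$, on which deciding consensus from rational initial opinions is equivalent to the halting problem. On this graph, no finite combination of polynomial inequalities describes the initial opinions that lead to consensus. The difficulty is confined to a set of measure zero: for every strongly connected network and every $\tau>0$, an explicit test settles the question in finite time for almost all initial opinions.
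\end{abstract}

\section{Introduction}

Negotiations usually take many rounds, and each round starts from the positions reached in the one before. The concatenated Friedkin--Johnsen (FJ) model \cite{tian,wang22} describes this by a sequence of FJ discussions \cite{fj}, in which agents are partly attached to the opinions they bring to the table. It has been used to study the negotiations leading to the Paris Agreement \cite{bernardo}. In \cite{ohlin}, a vote was added after each discussion, with the outcome acting on the agents' stubbornness.

The present paper concerns the model of Wang, Swartling Sennhed, Ohlin and Tegling \cite{source}. The outcome of the vote is the median opinion. Agents within distance $\tau$ of it compromise in the next discussion, and all others are intransigent. It is proved in \cite{source} that the opinions converge on every strongly connected network, and that they reach consensus if $\tau$ is at least half of their initial diameter. For smaller thresholds both consensus and disagreement occur. The outcome then depends on which agents end up permanently intransigent. The authors of \cite{source} observe that this set is hard to determine, and leave open the characterization of consensus for such thresholds.

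We prove that no effective characterization exists. For every rational stubbornness level and every rational $\tau\in(0,1/2)$, consensus from rational opinions in $[0,1]$ is undecidable on one fixed graph (Theorem~\ref{th:main}). The graph is undirected, regular and unweighted, the agents are identical, and the initial diameter can be kept arbitrarily close to $2\tau$. Undecidability therefore begins exactly where the sufficient condition of \cite{source} ends. On the same graph, the final opinions cannot be computed even approximately, although they always exist (Corollary~\ref{co:limits}). In the positive direction, we give a test that certifies consensus or disagreement in finite time for almost all initial opinions (Theorem~\ref{th:test}). Together, the two theorems determine all computable thresholds $\tau>0$ for which the problem with rational data is decidable (Corollary~\ref{co:class}).

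Several related hardness results are known. Deciding whether a finite set of stochastic matrices yields consensus under arbitrary switching is NP-hard but decidable \cite{blondel}. Almost sure dissensus in weighted-median dynamics is NP-hard to recognize \cite{mei}, and convergence of majority dynamics on digraphs is PSPACE-complete \cite{chistikov}. The closest result is due to Chazelle \cite{chazelle}, who showed that averaging systems with state-dependent switching can be Turing complete, although they are asymptotically periodic after a suitable random perturbation. His simulation is free to design the switching hyperplanes and a directed averaging matrix for each region. Here the network never changes, each agent only compares itself with the median, and every edge transmits influence back to its source. The main difficulty is to keep an unbounded memory intact under these constraints.

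Our proof borrows three ideas. Signed quantities are stored in pairs of agents at a geometrically shrinking scale, as in \cite[Sec.~2]{chazelle}. Computation is expressed by Conway's fraction programs \cite{conway}. Numbers are multiplied by comparing clocks of different rates, an idea from the theory of hybrid systems \cite{alur}.

Section~\ref{sec:prelim} recalls the model and states the decision problem. The results and their proofs are in Section~\ref{sec:results}, and Section~\ref{sec:conclusion} lists some open questions.

\section{Preliminaries and problem formulation}\label{sec:prelim}

\subsection{Notations}

Vectors are written in bold, $\be_i$ is the $i$th unit vector, and $\|\cdot\|$ is the maximum norm. We write $\mu(\bx)$ for the usual median of the entries of $\bx$, which is the mean of the two middle entries if their number is even. It satisfies $|\mu(\bx)-\mu(\bz)|\le\|\bx-\bz\|$. If more than half of the entries are at most $c$, then $\mu(\bx)\le c$, and likewise for lower bounds.

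\subsection{The concatenated FJ model with voting feedback}

The model of \cite{source} has $n$ agents, a row-stochastic matrix $W$, stubbornness levels $\theta_i\in(0,1)$ and a threshold $\tau>0$.

\begin{assumption}\label{as:conn}
The graph of $W$ is strongly connected.
\end{assumption}

Let $\bx(s)$ be the opinion vector before discussion event $s=0,1,\dots$. The \emph{compromising} agents are
\[
\M(s):=\{i:|x_i(s)-\mu(\bx(s))|\le\tau\}.
\]
They have stubbornness $\theta_i$ in this event, and the remaining, \emph{intransigent}, agents have stubbornness $1$. With $\Theta(s)$ the diagonal matrix of these values, the FJ discussion ends at $\bx(s+1)=P(s)\bx(s)$, where $P(s)=(I-(I-\Theta(s))W)^{-1}\Theta(s)$ is stochastic. Equivalently, intransigent agents keep their opinions, and the new opinions of the agents $i\in\M(s)$ are the unique solution of
\begin{equation}\label{eq:model}
x_i(s+1)=\theta_ix_i(s)+(1-\theta_i)\sum_jW_{ij}x_j(s+1).
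\end{equation}
Let $d(s):=\max_{i,j}|x_i(s)-x_j(s)|$, and let $\U$ be the set of agents that compromise only finitely often.

\begin{definition}
An initial vector $\bx(0)$ \emph{leads to consensus} if $\bx(s)$ tends to a vector with equal entries.
\end{definition}

The following lemma restates Theorems 1 and 2 of \cite{source}.

\begin{lemma}\label{le:source}
Under Assumption~\ref{as:conn}, $\bx(s)$ converges. If $d(s)\le2\tau$ for some $s$, then $\bx(0)$ leads to consensus.
\end{lemma}

\subsection{Basic notions from computability}

A set is \emph{r.e.-complete} if it is recursively enumerable (r.e.) and the halting problem reduces to it by a computable map. Such a set is undecidable.

A \emph{fraction program} is a finite list of positive rationals. It sends a positive integer $m$ to $fm$, where $f$ is the first fraction in the list for which $fm$ is an integer, and it halts if there is no such fraction. Conway's simulation of register machines \cite{conway}, applied to a universal machine \cite{minsky}, gives the following.

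\begin{lemma}\label{le:conway}
There is a fraction program such that the set $\Hs$ of positive integers from which it eventually halts is r.e.-complete.
\end{lemma}

We fix this program, and let $Q$ be a common multiple of its denominators. The residue of $m$ modulo $Q$ determines whether the program halts at $m$ and, if it does not, which fraction is used.

\subsection{Problem formulation}

\begin{problem}\label{pr:main}
Fix a threshold $\tau>0$ and a rational $\theta\in(0,1)$, and let $\theta_i=\theta$ for all $i$. Given a rational $W$ satisfying Assumption~\ref{as:conn} and a rational $\bx(0)\in[0,1]^n$, decide whether $\bx(0)$ leads to consensus.
\end{problem}

By Lemma~\ref{le:source}, the answer is always positive if $\tau\ge1/2$.

\section{Main results}\label{sec:results}

\begin{theorem}\label{th:main}
Let $\theta\in(0,1)$ and $\tau\in(0,1/2)$ be rational, and let $\gamma>0$. There is a connected regular simple undirected graph with the following property. Let $W$ be its adjacency matrix divided by the degree, and let $\theta_i=\theta$ for all $i$. From each positive integer $m$ one can compute a rational $\bx(0)\in[0,1]^n$, with $d(0)\le(2+\gamma)\tau$, that leads to consensus if and only if $m\in\Hs$. Consequently, the set of rational vectors in $[0,1]^n$ that lead to consensus on this graph is r.e.-complete.
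\end{theorem}

The proof has three stages. Lemma~\ref{le:relay} runs the fraction program on a stable, symmetrically coupled linear system with sign feedback. The current integer is stored as a waiting time. Lemma~\ref{le:gate} obtains the sign feedback from the order in which two agents near the edge of the acceptance interval compromise. The last stage builds the graph, and turns halting into a collapse of the opinion diameter. All parameters in these constructions are chosen rational.

\subsection{Computing with waiting times}

A \emph{relay system} has finitely many \emph{nodes} $i$ and \emph{wires} $j$, including a distinguished wire $*$. Their values evolve in \emph{rounds} $k$ according to
\begin{equation}\label{eq:relay}
\begin{aligned}
\bp(k+1)&=a\bp(k)+V\bq(k)+\bxi(k),\\
\bq(k+1)&=B\bq(k)+V^\top\bp(k+1)+\psi(k)\be_*,
\end{aligned}
\end{equation}
where $a$ is a scalar, $B=\mathrm{diag}(b_j)$, and $\psi$ is a scalar disturbance. Some nodes are \emph{relays}. Each relay $i$ has a gain $\kappa_i>0$ and a layer in $\{0,1,2,3\}$. For a fixed integer $L$, round $tL$ is called \emph{tick} $t$, and at this tick the relays of layer $t\bmod4$ \emph{decide}. If $i$ decides in round $k$, then $\xi_i(k)=\kappa_i\sgn p_i(k)$. In all other cases $\xi_i(k)=0$.

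\begin{lemma}\label{le:relay}
For each $\theta\in(0,1)$ there are a rational relay system with $a>\theta$, $b_j>\theta$ and
\begin{equation}\label{eq:stable}
a+\sum_j|V_{ij}|<1,\qquad b_j+\sum_i|V_{ij}|<1
\end{equation}
for all nodes and wires, constants $C,\psi_0>0$, and a rational initial state computable from $m$, such that for all $m$ and all disturbances with values in $[0,\psi_0]$:
\begin{itemize}
\item[(a)] $\|\bp(k)\|,\|\bq(k)\|\le C$ and $q_*(k)\ge0$ for all $k$, and $p_i(k)\ne0$ whenever $i$ decides;
\item[(b)] if $m\notin\Hs$ and $\psi\equiv0$, then $q_*\equiv0$;
\item[(c)] if $m\in\Hs$, then $q_*(k)>0$ for some $k$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $m_0=m,m_1,\dots$ be the run of the program. Ticks $4t,\dots,4t+3$ form \emph{cycle} $t$. The cycles will be grouped into \emph{epochs}, so that epoch $e$ lasts $m_e+1$ cycles.

\emph{Step 1: a finite automaton.} A \emph{cell} is a pair $(f,\iota)$, where $f$ is a fraction of the program and $\iota\in\{0,1\}$. A state of the automaton is either the absorbing state \textsc{halt}, or consists of one \emph{released} cell, a counter modulo $Q$, and a flag. The automaton makes one transition per cycle. Its input says which cells \emph{trip} in that cycle.

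If the released cell $(f,\iota)$ does not trip, the counter is incremented and the flag is lowered. If it trips, the epoch ends. If the program halts on the residue in the counter, the next state is \textsc{halt}. Otherwise this residue selects a fraction $f'$, and the next state has released cell $(f',1-\iota)$, counter $0$ and a raised flag.

A cell is \emph{held} in every cycle in which it is not released. A held cell is \emph{marked} if the flag is raised. In \textsc{halt}, all cells are held and none is marked.

\emph{Step 2: relays and links.} Write $\sigma_i(t)$ for the sign chosen by relay $i$ at tick $t$, and put $\sigma_i(t)=0$ if $i$ does not decide then. A \emph{link} $j$ goes from a relay to a relay in the next layer modulo $4$. It has an integer weight $g_j$ and a positive integer \emph{rate} $r_j$, which is $1$ unless stated otherwise.

An \emph{ordinary} relay is meant to take the sign of the weighted sum over its incoming links. One link of weight $1$ makes a copy. Every layer contains a constant relay of sign $+1$, which copies the constant relay of the previous layer. A given pattern of $n'$ signs is recognized by taking the pattern as weights and giving the constant the weight $1-n'$. A disjunction of $n'$ signs uses weights $1$ and gives the constant the weight $n'-1$. All these sums are odd integers. Besides the constants, the layers contain the following relays.
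\begin{itemize}
\item Layer 0 has the bits of the automaton state and an \emph{alarm}, which is $+1$ exactly in \textsc{halt}. For each cell it has a \emph{hold} and a \emph{mark}, which are $+1$ exactly when the cell is held or marked, respectively, and a \emph{balance}, which copies the constant.
\item Layer 1 has copies of the state bits and one \emph{comparator} per cell. The cell trips when its comparator is $-1$.
\item Layer 2 has copies of the state bits and one \emph{reader} per cell, which copies the comparator.
\item Layer 3 recognizes each sign pattern of the state bits and readers in layer 2.
\end{itemize}
The next state bits, alarm, holds and marks are disjunctions of relays in layer 3. This is the standard threshold realization of an automaton \cite{minsky}.

Only the comparators are not ordinary. Consider a cell with fraction $f=\alpha/\beta$, where $\alpha,\beta$ are positive integers. Its comparator has incoming links of weights $2$, $-1$ and $1$ from the hold, the mark and the balance. The link from the mark has rate $\alpha$. The other two, and the link to the reader, have rate $\alpha+\beta$.

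\emph{Step 3: the matrices.} Each link $j$, from $i$ to $i'$, becomes a wire, and we put $\bg_j:=g_j\be_i+\be_{i'}$. The additional wire $*$ has rate $1$, and $\bg_*$ is the sum of the unit vectors of the alarm and of the constant in layer 0.

Fix an integer $R$ larger than all rates, and $\nu\in(0,1)$ with $a:=\nu^R>\theta$. Put $\nu_j:=\nu^{r_j}$ and $\epsilon:=\nu^L$, where $L$ is large and even. In this proof, $o(\cdot)$ and $O(\cdot)$ refer to $L\to\infty$ and are uniform in $m$ and in time. On the relays, define column $j$ of $V$ by
\[
\bv_j=(\nu_j-a)\,\epsilon^{(R-r_j)/2}\,\bg_j .
\]
The inner product $\omega_{jj'}$ of two such vectors is $O(\epsilon)$. For each unordered pair of wires $j,j'$, add a node that is not a relay, with entry $\epsilon^{1/2}$ in column $j$, entry $-\epsilon^{-1/2}\omega_{jj'}$ in column $j'$, and zeros elsewhere. The completed columns $\bv_j$ are pairwise orthogonal, and $V=O(\epsilon^{1/2})$. Set
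\[
b_j:=\nu_j-\frac{\nu_j\,\bv_j^\top\bv_j}{\nu_j-a},\qquad \nu_j':=\frac{ab_j}{\nu_j}.
\]
For large $L$ we have $b_j>\theta$, \eqref{eq:stable} holds, and $0<\nu_j'<a$ with $\nu_j'\to a$.

By orthogonality, the linear part of \eqref{eq:relay} splits into the two-dimensional blocks $(\bv_j^\top\bp,q_j)$ and multiplication by $a$ on $\ker V^\top$. Block $j$ has characteristic polynomial
\[
(z-a)(z-b_j)-z\,\bv_j^\top\bv_j=(z-\nu_j)(z-\nu_j').
\]
Solving these blocks shows that an input $\bxi$ contributes $a^{k-1}\bxi+\sum_jF_j(k)\bv_j\bv_j^\top\bxi$ to $\bp$ after $k\ge1$ rounds, where
\[
F_j(k)=\sum_{\substack{k_1+k_2+k_3=k-2\\k_1,k_2,k_3\ge0}}\nu_j^{k_1}a^{k_2}(\nu_j')^{k_3}.
\]
Uniformly in $k\ge L$, we have $F_j(k)=(1+o(1))\nu_j^k/(\nu_j-a)^2$. Hence, if $\psi\equiv0$ and the state is the response to all earlier signs, a relay $i$ deciding at tick $t$ sees
\begin{equation}\label{eq:signal}
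\epsilon^{-R}p_i(tL)=\sum_{l\ge1}\sum_{i'}H_{ii'}(l)\,\kappa_{i'}\sigma_{i'}(t-l),
\end{equation}
where
\begin{equation}\label{eq:kernel}
H(l)=\frac{\epsilon^{R(l-1)}}{a}I+\sum_j(1+o(1))\,\epsilon^{r_j(l-1)}\bg_j\bg_j^\top .
\end{equation}
The factors $1+o(1)$ are scalars, so the zero entries in \eqref{eq:kernel} are exact.

All gains are $1$, except those of the balances. The signal \eqref{eq:signal} of a comparator involves only the five relays of its own cell. Consider the \emph{resting history}, in which the hold and the mark are always $-1$, and the balance, the comparator and the reader are always $+1$. In this history the signal is an affine function $(1+o(1))\kappa-1+o(1)$ of the gain $\kappa$ of the balance. Its coefficients are rational, since they are sums of rational geometric series. Choose $\kappa=1+o(1)$ so that this signal is exactly zero.

\emph{Step 4: the initial state.} We prescribe the signs at negative ticks. Constants, balances, holds, comparators and readers are $+1$. Marks are $+1$ in cycle $-m-1$ only. At tick $-1$ one recognizer is $+1$, for a pattern in which the counter is $m\bmod Q$ and the released cell trips. All other signs are $-1$. The cycles $-m-1,\dots,-1$ serve as epoch $0$.

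Let $(\bp(0),\bq(0))$ be the response of the linear part of \eqref{eq:relay} to these inputs. The series converges by \eqref{eq:stable}. If $\Phi$ is the matrix of one round, its sum has the form
\begin{equation}\label{eq:initial}
\mathbf{c}_{\,m\bmod Q}+\Phi^{4Lm}\mathbf{c},
\end{equation}
with fixed rational vectors $\mathbf{c},\mathbf{c}_0,\dots,\mathbf{c}_{Q-1}$. The inputs are bounded, so \eqref{eq:stable} also gives a bound $C$ that is independent of $m$.

\emph{Step 5: correctness.} We use induction on the ticks. For an ordinary relay, the terms with $l\ge2$ in \eqref{eq:signal} sum to $O(\epsilon)$, and the term $l=1$ is the intended odd integer up to $o(1)$. By orthogonality, the disturbance adds to $\bp$ only a multiple of $\bv_*$. It does not reach the comparators, and it changes no sign if $\psi_0$ is chosen small enough after $L$. So the ordinary relays work as intended.

For a comparator, subtract the resting history. Say that something has \emph{age} $y$ if it happened $y$ cycles before the current one. By \eqref{eq:kernel}, the signal is a sum of three kinds of terms:
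\begin{itemize}
\item $(4+o(1))\epsilon^{4(\alpha+\beta)y}$ for each age $y\ge0$ at which the cell was held;
\item $-(2+o(1))\epsilon^{4\alpha y}$ for each age $y\ge0$ at which it was marked;
\item $O(\epsilon^{\alpha(4y-2)})$ for each trip of age $y\ge1$, coming from the comparator itself and from its reader.
\end{itemize}
A cell that is currently held has signal at least $2-o(1)$, and does not trip.

Now consider the cell released in epoch $e+1$, in the $y$th cycle of that epoch. Since $\iota$ alternates, or by Step 4 if $e=0$, this cell was held throughout epoch $e$ and was marked in its first cycle. Its last hold therefore has age $y$, its last mark has age $y+m_e$, and all its trips are older than this mark. Its signal is
\[
(4+o(1))\,\epsilon^{4(\alpha+\beta)y}-(2+o(1))\,\epsilon^{4\alpha(y+m_e)} .
\]
This is positive if $\beta y\le\alpha m_e$, and negative otherwise. The cell thus trips at $y=fm_e+1=m_{e+1}+1$, when the counter is $m_{e+1}\bmod Q$. It follows that no signal vanishes, and that the automaton reaches \textsc{halt} if and only if $m\in\Hs$.

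Finally, $p_*:=\bv_*^\top\bp$ and $q_*$ satisfy
\begin{align*}
p_*(k+1)&=ap_*(k)+\bv_*^\top\bv_*\,q_*(k)+\bv_*^\top\bxi(k),\\
q_*(k+1)&=b_*q_*(k)+p_*(k+1)+\psi(k).
\end{align*}
The input $\bv_*^\top\bxi(k)$ is positive when the alarm decides $+1$, and zero in all other rounds. In particular $p_*(0)=q_*(0)=0$. The claims about $q_*$ follow.
\end{proof}

\subsection{Sign feedback from the timing of compromise}

A \emph{gated system} consists of finitely many \emph{units}. Four of them, $\uo,\ud^+,\ud^-,\un$, are \emph{free}, and the others are \emph{gates}. It has coefficients $a_i>\theta$, weights $w_{ij}\ge0$ for $j\ne i$, and masses $\pi_i>0$, such that
\[
\pi_iw_{ij}=\pi_jw_{ji},\qquad \ell_i:=1-a_i-\sum_jw_{ij}>0 .
\]
We call $\ell_i$ the \emph{leak} of $i$. The \emph{level} of a state $\bu(s)$ is
\[
\phi(s):=\min\{u_\uo(s),u_{\ud^+}(s),u_{\ud^-}(s)\}.
\]
A gate $i$ \emph{fires} at event $s$ if $u_i(s)\ge\phi(s)$, and the free units always fire. The firing units obey
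\begin{equation}\label{eq:gate}
u_i(s+1)=a_iu_i(s)+\sum_jw_{ij}u_j(s+1),
\end{equation}
and the others keep their values. These equations have a unique solution, and $\|\bu(s+1)\|\le\|\bu(s)\|$. Later, $u_i$ will be the amount by which an opinion lies below an equilibrium value, and $\phi$ will be the same quantity for the median.

\begin{lemma}\label{le:gate}
For each $\theta\in(0,1)$ there is a rational $\omega\in(0,1)$ with the following property. For every $\zeta>0$ there are a rational gated system and a rational $\bu(0)$, computable from $m$ and with $\|\bu(0)\|<\zeta$, such that:
\begin{itemize}
\item[(a)] each gate $i$ puts total weight less than $\zeta\ell_i$ on the free units, and each free unit has leak at least $\omega$ and puts total weight at most $\omega/4$ on the gates;
\item[(b)] if $m\notin\Hs$, then $\phi(s)>0>u_\un(s)$ for all $s$;
\item[(c)] if $m\in\Hs$, there is a first $s_1$ with $\phi(s_1)\le0$, and $u_\un(s)<0$ for all $s\le s_1$.
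\end{itemize}
\end{lemma}

\begin{proof}
Take the relay system of Lemma~\ref{le:relay}. Round $k$ will occupy the events $3k,3k+1,3k+2$. If a relay decides in round $k$, we call $3k$ one of its \emph{decision events}. These repeat with period $N:=12L$. Choose $\lambda<1$ so close to $1$ that $\lambda^N$, $\lambda^3a$ and all $\lambda^3b_j$ exceed $\theta$, and $b_j+\lambda^{-2}\sum_i|V_{ij}|<1$ for all $j$. Put
\[
\omega:=(1-\lambda)/4,\qquad K:=3/(\omega\lambda).
\]

\emph{Step 1: units and reference values.} Each gate has a \emph{schedule} of events. The gates are:
\begin{itemize}
\item two \emph{rails} $i^\pm$ for each node, with schedule $3\mathbb{Z}$;
\item two rails $j^\pm$ for each wire, and one \emph{ballast} $\ub$, all with schedule $3\mathbb{Z}+2$;
\item one \emph{hub} for each residue $h$ modulo $N$, with schedule $N\mathbb{Z}+h$.
\end{itemize}
Let $\rho$ be a small parameter. The reference value of a gate is $\bar u_i(s):=(1+\rho)\lambda^{s'}$, where $s'$ is its first scheduled event with $s'\ge s$. For the rails of a relay, the factor $1+\rho$ is omitted when $s'$ is a decision event of that relay. For the free units, let
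\[
\bar u_\uo(s)=\lambda^s,\quad\bar u_{\ud^\pm}(s)=K\lambda^s,\quad\bar u_\un(s)=-K\lambda^s .
\]
Then $\bar\bu(s+N)=\lambda^N\bar\bu(s)$.

The \emph{late hub} of a relay is the hub scheduled one event after its decision events. The \emph{reference equations} require $\bar\bu$ to satisfy \eqref{eq:gate} for each gate at its scheduled events, and for each free unit at all events, with one modification. In the equation of a relay's rail at a decision event, the value of the late hub is replaced by the mean of its values before and after its next firing.

\emph{Step 2: solving the reference equations exactly.} The units $\ud^\pm$ are treated as a pair, like the rails, and all choices are the same for both members of a pair. Put
\[
a_{i^\pm}=\lambda^3a,\qquad a_{j^\pm}=\lambda^3b_j .
\]
Join $i^\pm$ to $j^\pm$ if $V_{ij}>0$, and to $j^\mp$ if $V_{ij}<0$. On each such edge, the node rail uses the weight $\lambda^3|V_{ij}|$ and the wire rail uses $|V_{ij}|$. This agrees with mass $1$ for node rails and mass $\lambda^3$ for wire rails. These values will not be changed. Next, set
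\begin{gather*}
w_{i^\pm\ub}=\lambda(1-a)-\lambda^3\textstyle\sum_j|V_{ij}|,\\
w_{j^\pm\ub}=1-b_j-\lambda^{-2}\textstyle\sum_i|V_{ij}|,\\
a_\ub=\lambda^3,\quad a_\uo=\lambda,\quad a_{\ud^\pm}=a_\un=\lambda(1+\omega),\\
w_{\ud^\pm\un}=\omega,\qquad w_{\un\ud^\pm}=\omega/2 .
\end{gather*}
With $\rho=0$ and all other weights zero, substitution shows that the reference equations hold for all units except the hubs. For these units, the displayed weights and the leaks are positive, all $a_i$ exceed $\theta$, and the free units have leaks above $2\omega$. Moreover $a_{\ud^\pm}>\lambda$. We now make three modifications, each small enough to preserve these strict inequalities. The unit $\uo$ is left untouched.

First, let the rails and the ballast put a weight $\eta>0$ on each hub $h\equiv2\pmod3$, and let $\ud^\pm$ and $\un$ put the weight $\eta$ on every hub. Call these the \emph{assigned} hubs of the unit. The sum of the reference values of the hubs $h\equiv2$ is multiplied by $\lambda^3$ every three events, and the sum over all hubs is multiplied by $\lambda$ at every event. So each unit gains a fixed multiple of $\lambda^s$ in its reference equations. Compensate for it by an $O(\eta)$ change of the ballast weight in the case of a rail, and of $a_i$ in the case of $\ub,\ud^\pm,\un$. Fix $\eta$ small.

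Second, introduce the following perturbations.
\begin{itemize}
\item Take $0<\rho<\omega$, and $\delta>0$ with $\delta C<\rho\lambda^2$.
\item Give the ballast a large mass, and define its weights on the rails by the mass relation.
\item Let both rails of each relay $i$ put on its late hub the weight
\begin{equation}\label{eq:chi}
\chi_i:=\frac{2\delta\lambda^2\kappa_i}{(1-\lambda^N)(1+\rho)} .
\end{equation}
\item Let $\ud^\pm$ put a weight $w'>0$ on the rail $*^\pm$, and let $*^\pm$ put a weight $w''>0$ on $\ud^\pm$, where $2Kw''\le\lambda\delta\psi_0$. Set $\pi_{\ud^\pm}=\lambda^3w''/w'$, $\pi_\un=2\pi_{\ud^\pm}$ and $\pi_\uo=1$.
\end{itemize}
The resulting errors in the reference equations tend to zero with $\rho,\delta,1/\pi_\ub,w',w''$. They are multiplied by $\lambda^N$ in each period.

We cancel these errors by adjusting the weights on the assigned hubs. Each unit has as many assigned hubs as it has equations per period, so this is a square linear system. It is nonsingular. Indeed, between two consecutive equations of the unit, exactly one assigned hub changes its value. A combination of these hubs that vanishes in all the equations therefore has only zero coefficients. The matrix of the system depends on the perturbations only through the factor $1+\rho$. Hence the adjustments are rational and tend to zero with the errors, and the weights stay close to $\eta$.

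Third, give each hub a large mass and define its weights by the mass relation. They tend to zero as the mass grows. A hub has one reference equation per period, and it determines a rational $a_h$ close to $\lambda^N>\theta$. All reference equations now hold. Property (a) holds if $\eta,w',w''$ are small and the hub masses are large.

\emph{Step 3: the simulation.} Define $\bu(0)$ by the case $k=s=0$ of
\begin{equation}\label{eq:embed}
\begin{aligned}
u_{i^\pm}(3k)&=\bar u_{i^\pm}(3k)\pm\delta\lambda^{3k}p_i(k),\\
u_{j^\pm}(3k)&=\bar u_{j^\pm}(3k)\pm\delta\lambda^{3k}q_j(k),\\
u_{\ud^\pm}(s)&=(K\pm D(s))\lambda^s,
\end{aligned}
\end{equation}
with $D(0)=0$ and the unpaired units at their reference values. We claim that the following description is valid up to and including the first time at which $\phi(s)\ne\lambda^s$. The unpaired units follow $\bar\bu$, every rail fires once per round, and \eqref{eq:embed} holds. Here $(\bp,\bq)$ solves \eqref{eq:relay} with $\psi(k)=w''D(3k+3)/\delta\in[0,\psi_0]$, and $D\ge0$ satisfies
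\begin{equation}\label{eq:D}
D(s+1)=\frac{a_{\ud^\pm}}{\lambda}D(s)+w'\delta\lambda^{3k-s-1}q_*(k),
\end{equation}
with $k=\lfloor(s+1)/3\rfloor$. We argue by induction. By uniqueness, it is enough to check that these values obey the update rule when $\phi(s)=\lambda^s$.

Since $\delta C<\rho\lambda^2$ and $\rho<\omega$, a gate waiting for a scheduled event $s'$ has its value in $(\lambda^{s'},\lambda^{s'-1})$, so it fires exactly at $s'$. The only exception is a relay $i$ with a decision event $s'=3k$. Its rails have the values $\lambda^{s'}(1\pm\delta p_i(k))$, where $p_i(k)\ne0$. The larger rail fires at $s'$, and the smaller one at $s'+1$.

No neighbor of these two rails fires at $s'$, and only the late hub fires at $s'+1$. Since \eqref{eq:gate} uses updated values, this hub sees the new values of both rails. The delay therefore has just one effect: the early rail sees the old value $(1+\rho)\lambda^{s'+1}$ of the hub, and the late rail sees $\lambda^N$ times this value. Compared with the mean used in the reference equation, the early rail gains, and the late rail loses,
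\[
\tfrac12\chi_i(1-\lambda^N)(1+\rho)\lambda^{3k+1}=\delta\lambda^{3k+3}\kappa_i ,
\]
by \eqref{eq:chi}. This produces the input $\xi_i(k)=\kappa_i\sgn p_i(k)$.

An unpaired unit gives equal weights to the two members of a pair. So the equations of the unpaired units, and the half-sums of the equations of each pair, are the reference equations. Their half-differences, divided by $\delta\lambda^{3k+3}$ for rails and by $\lambda^{s+1}$ for $\ud^\pm$, are \eqref{eq:relay} and \eqref{eq:D}.

It remains to check the range of $\psi$. At $s=3k+2$, the unknowns $q=q_*(k+1)$ and $D=D(s+1)$ satisfy
\[
q=q^0+(w''/\delta)D,\qquad D=D^0+w'\delta q .
\]
Here $D^0\ge0$, and $q^0\ge0$ by Lemma~\ref{le:relay}, applied with the past disturbance continued by zero. Since $w'w''<1$, the solution is nonnegative, and it is zero if $q^0=D^0=0$. Also, $\phi(s)=\lambda^s$ means that $D(s)\le K-1$. Then $\|\bu(s+1)\|\le\|\bu(s)\|\le2K\lambda^s$, so $D(s+1)\le2K/\lambda$ and $\psi(k)\le\psi_0$. This proves the claim.

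If $m\notin\Hs$, Lemma~\ref{le:relay}(b) gives inductively $q_*\equiv0$ and $D\equiv0$. This proves (b).

\emph{Step 4: halting.} Let $m\in\Hs$. If $D(s)\le K-1$ for all $s$, the simulation runs forever. Then $q_*$ is positive in some round, and \eqref{eq:D} with $a_{\ud^\pm}>\lambda$ makes $D$ unbounded, a contradiction. So there is a first $s_0$ with $D(s_0)>K-1$. If $D(s_0)\ge K$, take $s_1=s_0$.

Otherwise $0<u_{\ud^-}(s_0)<\lambda^{s_0}$. Whichever gates fire at $s_0$, we have $\|\bu(s_0+1)\|\le2K\lambda^{s_0}$. The gates therefore contribute $O(\eta+w')\lambda^{s_0}$ to the equations of $\ud^\pm$ and $\un$, with constants that depend only on $\lambda$ and $N$. At $s_0$, the unit $\un$ and the half-sum of $\ud^\pm$ still have their reference values. Solving their two equations, and then that of $\ud^-$, gives
\begin{align*}
u_\un(s_0+1)&=\bigl(-K\lambda+O(\eta+w')\bigr)\lambda^{s_0},\\
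u_{\ud^-}(s_0+1)&\le\bigl(1-\omega K\lambda+O(\eta+w')\bigr)\lambda^{s_0}.
\end{align*}
Since $\omega K\lambda=3$, both are negative if $\eta$ and $w'$ were chosen small enough. Thus (c) holds with $s_1=s_0+1$.

Finally, $\|\bu(0)\|=K$ for every $m$, and the dynamics commute with multiplication by a positive constant. A fixed rescaling gives $\|\bu(0)\|<\zeta$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\begin{proof}
Take $\omega$ from Lemma~\ref{le:gate}, and a rational $\zeta$ with
\[
0<\zeta\le\min\Bigl\{\frac{(1-\theta)\omega}{8},\frac{\theta^2}{2},\frac\gamma2,\frac1{2\tau}-1\Bigr\}.
\]
We construct an instance with threshold $1$ and opinions in $[-1-\zeta,1+\zeta]$. The map $x\mapsto\tau(x+1+\zeta)$ turns it into an instance of the required form.

\emph{Step 1: an equilibrium.} Add three units $\lo,\hi,\ut$ to the gated system of Lemma~\ref{le:gate}. Put $z_i=1$ for the gates and for $\ut$, $z_i=0$ for the free units, and $z_\hi=-z_\lo=1+\zeta$. We distribute the leak of each original unit among the new ones. Each free unit puts the weight $\omega/4$ on $\ut$. The remaining leak of every unit is split between $\lo$ and $\hi$ so that
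\begin{equation}\label{eq:equil}
z_i=a_iz_i+\sum_jw_{ij}z_j .
\end{equation}
This is possible with positive rational weights. Indeed, by Lemma~\ref{le:gate}(a), the required weighted mean of $z_\lo$ and $z_\hi$ lies in $[1,1+\zeta)$ for a gate, and in $[-2/3,0)$ for a free unit.

\emph{Step 2: the graph.} For an original unit $i$ and any $j\ne i$, put
\[
c_{ij}=c_{ji}:=\pi_iw_{ij},\qquad c_{ii}:=\pi_i(a_i/\theta-1).
\]
Entries among the new units are zero for now. Write $c_i:=\sum_jc_{ij}$ and $\mathcal{L}:=\{\lo,\uo,\ud^+,\ud^-\}$. By increasing $c_{\lo,\lo}$ or $c_{\hi,\hi}$, arrange that
\begin{equation}\label{eq:majority}
0<\sum_{i\in\mathcal{L}}c_i-\sum_{i\notin\mathcal{L}}c_i<\min_ic_i .
\end{equation}
Then increase $c_{\lo,\hi}=c_{\hi,\lo}$ until it is at least $c_\lo/2$. This preserves \eqref{eq:majority}.

Choose a positive integer $\Delta$ such that all $\Delta_{ij}:=\Delta c_{ij}/c_i$ are integers. Replace unit $i$ by a class of $n_i$ agents, where the $n_i$ are even, larger than $\Delta$, and proportional to the $c_i$. Inside class $i$, place a simple $\Delta_{ii}$-regular graph. Between classes $i$ and $j$, place a simple bipartite graph with degrees $\Delta_{ij}$ and $\Delta_{ji}$, which exists because $n_i\Delta_{ij}=n_j\Delta_{ji}$. The result is $\Delta$-regular. Keep one connected component. The matrix $(c_{ij})$ is irreducible, so counting the edges between classes shows that the class sizes are still proportional to the $c_i$.

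Opinions that are constant on classes remain so, and we write $x_i$ for the opinion of class $i$. For an original unit, $c_i=\pi_ia_i(1-\theta)/\theta$. When such a class compromises, \eqref{eq:model} therefore reduces to
\begin{equation}\label{eq:class}
x_i(s+1)=a_ix_i(s)+\sum_{j\ne i}w_{ij}x_j(s+1).
\end{equation}
By \eqref{eq:majority}, the classes in $\mathcal{L}$ contain more than half of the agents. So do the classes outside $\mathcal{L}$ together with any one class in $\mathcal{L}$.

\emph{Step 3: the vote implements the gates.} Set $u_i=0$ for the new units, and start from $\bx(0)=\bz-\bu(0)$. Suppose that $\bx(s)=\bz-\bu(s)$ and $\phi(s)>0>u_\un(s)$. Recall that $\|\bu(s)\|<\zeta\le1/8$. All classes outside $\mathcal{L}$ have positive opinions, and the largest opinion in $\mathcal{L}$ is $-\phi(s)$. Hence the median is $-\phi(s)\in(-\zeta,0)$.

It follows that $\lo,\hi,\ut$ are intransigent and the free classes compromise. A gate is at distance $1-u_i(s)+\phi(s)$ from the median, so it compromises exactly when it fires. By \eqref{eq:gate}, \eqref{eq:equil} and \eqref{eq:class}, we get $\bx(s+1)=\bz-\bu(s+1)$.

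If $m\notin\Hs$, this continues forever. Then $\lo$ and $\hi$ never move, and there is no consensus.

\emph{Step 4: halting forces consensus.} If $m\in\Hs$, Step 3 gives $\bx(s_1)=\bz-\bu(s_1)$, with $\phi(s_1)\le0$ and $u_\un(s_1)<0$. One class in $\mathcal{L}$ now has a nonnegative opinion, so the median lies in $[0,\zeta)$. Thus $\ut$ and the free classes compromise, while $\lo$ and $\hi$ do not.

Let $\mathbf{y}:=\bx(s_1+1)-\bz$. All neighbors of $\ut$ are free, so $y_\ut=(1-\theta)(\bar y-1)$, where $\bar y$ is a weighted mean of $\mathbf{y}$ over the free units. If $\mathbf{y}$ attains its maximum at $\ut$, this maximum is negative. If it does so at another class $i$, it is at most $-u_i(s_1)$. This is clear if $i$ is intransigent, and follows from \eqref{eq:equil} and \eqref{eq:class} otherwise. So all entries of $\mathbf{y}$ are below $\zeta$, and $y_\ut<\zeta-(1-\theta)$. Each free class puts the weight $\omega/4$ on $\ut$, and hence satisfies
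\[
x_i(s_1+1)=y_i<\zeta-(1-\theta)\omega/4\le-\zeta .
\]
At $s_1+1$ the median therefore lies in $[-1-\zeta,-\zeta)$. Now $\lo$ compromises and $\hi$ does not.

Measure opinions by their height above $-1-\zeta$. By \eqref{eq:model}, an event leaves every agent at least a fraction $\theta$ of its height. All classes except $\lo$ had height at least $1$ at $s_1$, so they have height at least $\theta^2\ge2\zeta$ at $s_1+2$. An agent in $\lo$ has at least half of its neighbors in $\hi$, so it reaches height at least $1-\theta\ge2\zeta$. No height exceeds $2+2\zeta$. Thus $d(s_1+2)\le2$, and Lemma~\ref{le:source} gives consensus.

The graph does not depend on $m$, so we have reduced $\Hs$ to consensus on this graph. Conversely, by Lemma~\ref{le:source}, consensus is equivalent to $d(s)\le2\tau$ for some $s$, which is an r.e.\ condition for rational data. Lemma~\ref{le:conway} now gives r.e.-completeness.
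\end{proof}

The theorem also rules out several weaker answers to the question of \cite{source}.

\begin{corollary}\label{co:limits}
The following hold on the graph constructed for Theorem~\ref{th:main}.
\begin{itemize}
\item[(a)] No algorithm computes, for all rational $\bx(0)$, the set $\U$ or a vector within distance $\tau/2$ of $\lim_s\bx(s)$.
\item[(b)] Among rational $\bx(0)$ that lead to consensus, the first time with $d(s)\le2\tau$ is not bounded by any computable function of the length of the input.
\item[(c)] The set of $\bx(0)$ that lead to consensus is not a finite Boolean combination of polynomial inequalities, even with arbitrary real coefficients.
\end{itemize}
\end{corollary}

\begin{proof}
If $m\in\Hs$, then $\U$ is empty and the limit has diameter $0$. Otherwise $\U$ is nonempty and the limit has diameter above $2\tau$. This gives (a). A bound as in (b) would decide $\Hs$ by a finite simulation.

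For (c), recall that the matrix $\Phi$ in \eqref{eq:initial} is diagonalizable, with positive eigenvalues among $a,\nu_j,\nu_j'$. On each residue class modulo $Q$, every entry of $\bx(0)$ is thus a fixed linear combination of $m$th powers of positive numbers. The same holds for any polynomial in these entries, so its sign is eventually constant on the class. A description as in (c) would make $\Hs$ eventually periodic, and hence decidable.
\end{proof}

\subsection{When the outcome can be certified}

In the nonhalting runs above, the gates approach the edge of the acceptance interval and change mode forever. We now show that convergence to this edge is the only obstacle to a finite certificate.

Suppose that $\mathcal{F}:=\M^c(s)$ contains two agents with different opinions. By Assumption~\ref{as:conn}, there is a unique vector $\bz$ that agrees with $\bx(s)$ on $\mathcal{F}$ and satisfies $z_i=\sum_jW_{ij}z_j$ elsewhere. This is the \emph{harmonic extension} that \cite{source} uses to express the limit. We say that the \emph{disagreement test} succeeds at $s$ if $\mathcal{F}$ is as above and
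\begin{equation}\label{eq:test}
\min_{i\in\mathcal{F}}|z_i-\mu(\bz)|>\tau+2\|\bx(s)-\bz\| .
\end{equation}

\begin{theorem}\label{th:test}
Let Assumption~\ref{as:conn} hold, with arbitrary $\theta_i\in(0,1)$ and $\tau>0$. If the disagreement test succeeds at some event, consensus is not reached. Moreover, in each of the following cases, $\M(s)$ is eventually constant, and at some event either $d(s)\le2\tau$ or the test succeeds:
\begin{itemize}
\item[(a)] $\bx(0)$ lies outside a countable union of affine hyperplanes that depends only on $W$, the $\theta_i$ and $\tau$;
\item[(b)] $W$, the $\theta_i$ and $\bx(0)$ are rational, and $\tau$ is irrational.
\end{itemize}
\end{theorem}

\begin{proof}
At any event at which all agents in $\mathcal{F}$ are intransigent, the stochastic transition matrix fixes $\bz$. So the distance from the opinion vector to $\bz$ does not increase. By \eqref{eq:test} and the Lipschitz property of the median, these agents are then intransigent at the next event as well. By induction they never move, which excludes consensus.

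For the second part, if consensus is reached, then eventually $d(s)<\tau$ and everyone compromises. Otherwise, let $\bz^\infty$ be the nonconstant limit given by Lemma~\ref{le:source}. For $i\notin\U$, taking limits in \eqref{eq:model} along the events at which $i$ compromises gives $z_i^\infty=\sum_jW_{ij}z_j^\infty$. By strong connectivity, $\U$ is nonempty and $\bz^\infty$ is the harmonic extension of its values on $\U$. These values are not all equal, and they are attained after finitely many events. Hence $\bz^\infty=G\bx(0)$, where $G$ is a finite product of transition matrices followed by a harmonic extension. There are countably many such matrices, and they are rational if $W$ and the $\theta_i$ are.

An equality $|z_i^\infty-\mu(\bz^\infty)|=\tau$ would imply
\[
\bigl(\be_i-\tfrac12\be_j-\tfrac12\be_{j'}\bigr)^\top G\,\bx(0)=\pm\tau
\]
for some $j,j'$, possibly equal. Since $\tau\ne0$, each such equation defines an affine hyperplane or the empty set. These are the hyperplanes excluded in (a). In case (b) the left side is rational, so the equation fails too.

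In both cases, therefore, no limit opinion is at distance exactly $\tau$ from the limit median. For all large $s$ we then have $\M^c(s)=\U$, and the vector $\bz$ in the test equals $\bz^\infty$. The left side of \eqref{eq:test} is a constant larger than $\tau$, and the right side tends to $\tau$. So the test eventually succeeds.
\end{proof}

\begin{corollary}\label{co:class}
Let $\theta\in(0,1)$ be rational, and let $\tau>0$ be a computable real number. Problem~\ref{pr:main} is undecidable if and only if $\tau$ is rational and $\tau<1/2$.
\end{corollary}

\begin{proof}
The case $\tau\ge1/2$ follows from Lemma~\ref{le:source}, and the case of rational $\tau<1/2$ from Theorem~\ref{th:main}. A computable irrational $\tau$ can be compared with any rational number in finite time. We can thus simulate the model exactly until one of the two certificates in Theorem~\ref{th:test}(b) appears.
\end{proof}

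\begin{remark}
Decidability for irrational $\tau$ relies on the initial opinions being rational. If they are given as rational multiples of $\tau$, the proof of Theorem~\ref{th:main} shows undecidability for every $\tau\in(0,1/2)$. Note also that Theorem~\ref{th:main} concerns exact arithmetic and a very large graph. By Theorem~\ref{th:test}(a), if the initial opinions are drawn from a density, one of the two certificates appears almost surely.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The concatenated FJ model with voting feedback always converges on a strongly connected network, but its limit can depend on an arbitrary computation. For rational parameters and opinions in $[0,1]$, consensus is undecidable at every threshold in $(0,1/2)$, already for identical agents on a suitable regular undirected graph. The question is nevertheless settled in finite time for almost all initial opinions. An effective exact criterion must therefore restrict the network or exclude exceptional data. It remains open whether such a criterion exists for the complete graph, how few agents suffice for undecidability, and how long the certificates take to appear for random initial opinions.

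\end{document}
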